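# THE MINIMAX COVERAGE ERROR OF ITERATED m OUT OF n RESAMPLING UNDER EXPANSIONS WITH UNKNOWN EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that an estimator based on a random sample converges, at an unknown power rate, to an unknown continuous limit satisfying a mild nondegeneracy condition. Suppose also that its distribution can be expanded, against smooth test functions, in unknown powers $n^{-z}$, $0<a\le z\le\lambda$, with coefficients of bounded total size and remainder $O(n^{-\lambda})$. Given $a$, $\lambda$ and bounds on the rate, we find the best exponent of worst-case coverage error among one-sided confidence sets that agree to first order with the percentile interval. It is
$$\kappa=\Big(\lambda+\frac12\Big)\sin\Big(\frac{\pi}{2}\cdot\frac{2a+1}{2\lambda+1}\Big)-\frac12 .$$
For each $\varepsilon>0$, error $O(n^{-\kappa+\varepsilon})$ is attained by a randomized, iterated m out of n scheme which only evaluates the estimator on disjoint blocks. The set is an interval when the rate is known to be at least $n^{1/2}$. The matching lower bound is not restricted to resampling methods, and holds already for the sample minimum.

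*Key words and phrases:* bootstrap iteration, coverage error, extrapolation, harmonic measure, m out of n bootstrap, subsampling.

## 1. Introduction

The appeal of m out of n resampling is that it asks little of its user. If $n^\beta(\hat\theta_n-\theta)$ has a continuous limiting distribution, recomputing the estimator on small subsamples yields asymptotically correct confidence limits (Politis and Romano (1994)), and $\beta$ can be estimated along the way (Bertail, Politis and Romano (1999)). The price is paid in accuracy; see Bickel, Götze and van Zwet (1997).

Cheung, Lee and Young (2005) asked how much accuracy can be recovered by iteration, in the sense of Beran (1987) and Hall and Martin (1988). For a smooth function of a mean with vanishing gradient, they showed that calibration with suitably linked resample sizes lowers the one-sided coverage error from $O(n^{-1/2})$ to $O(n^{-2/3})$. Their sizes are chosen to cancel terms whose orders have been worked out beforehand. Extrapolation across resample sizes is a related remedy, developed by Bickel and Yahav (1988), Bertail (1997) and Bickel and Sakov (2002).

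In many problems for which m out of n methods are recommended, however, the orders of the terms are unknown. For extremes and heavy-tailed means they depend on unknown tail exponents. It is then unclear whether any term can be cancelled reliably, or whether repeated iteration can reduce the error indefinitely.

We settle these questions in the minimax sense. Assume that the unknown exponents lie in $[a,\lambda]$ and that the remainder is of order $n^{-\lambda}$. Under the conditions of Section 2, the best uniform exponent of coverage error for first-order correct confidence sets is
$$\kappa(a,\lambda)=\Big(\lambda+\frac12\Big)\sin\Big(\frac{\pi}{2}\cdot\frac{2a+1}{2\lambda+1}\Big)-\frac12. \tag{1}$$
Finitely many further terms with known exponents leave this unchanged.

Formula (1) has two notable features. First, $\kappa$ increases with $\lambda$ only to the finite limit $\pi(2a+1)/4-1/2$. This is a ceiling on the uniform accuracy of any number of iterations. Second, the ceiling exceeds $(\pi-2)/4\approx0.285$ however small $a$ is. Given a long enough expansion, resampling achieves error $O(n^{-0.28})$ even when the estimator approaches its limit law at rate $n^{-0.01}$.

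Worst-case coverage error has been studied by Hall and Jing (1995) in regular problems, and by Calonico, Cattaneo and Farrell (2022) for local polynomial intervals. Confidence intervals built from disjoint blocks appear in Kuchibhotla, Balakrishnan and Wasserman (2024) and Paul and Kuchibhotla (2024); in regular problems these are wider than the normal-theory interval by a factor that does not tend to one. Paul and Kuchibhotla (2026) bound the coverage of subsampling with finitely many subsamples. We know of no earlier minimax rate for coverage error with unknown exponents. Our use of potential theory has precedents in stable extrapolation (Demanet and Townsend (2019)), and the pairing of convex duality with complex analysis has precedents in functional estimation (Polyanskiy and Wu (2019)).

Section 2 defines the class of problems, and Section 3 constructs the confidence set. The upper and lower bounds are stated in Section 4 and illustrated in Section 5. Section 6 discusses their limitations. All proofs are in the Appendix.

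## 2. Problem Setting

Let $X_1,X_2,\ldots$ be independent with common distribution $F$ on an arbitrary space. Let $\hat\theta_m=T_m(X_1,\ldots,X_m)$ estimate a real parameter $\theta$, and put $R_m=m^\beta(\hat\theta_m-\theta)$. The nominal level $\alpha\in(0,1)$ is fixed.

Fix $0<a\le\lambda<\infty$ and a finite, possibly empty, set $\mathcal Z\subset(0,a)$ of known exponents. For a sequence $u=(u(m))_{m\ge1}$, consider representations by finite sums
$$u(m)=\sum_i\gamma_im^{-z_i}+\rho(m),\qquad z_i\in\{0\}\cup\mathcal Z\cup[a,\lambda].$$
Let $\|u\|$ be the infimum of $\sum_i|\gamma_i|+\sup_m m^\lambda|\rho(m)|$ over all such representations. The number of terms is unrestricted.

Call a smooth function $f$ on $\mathbb R$ a *test function* if
$$|f|_r=\sup_y|f(y)|+\max_{1\le j\le r}\sup_y(1+|y|)^r|f^{(j)}(y)|$$
is finite for every $r$. Given $0<\beta_0\le\beta_1$, $C_0\ge1$ and $r\ge2$, let $\mathcal P$ be the class of problems $(F,(T_m),\theta,\beta)$ with $\beta\in[\beta_0,\beta_1]$ that satisfy the following conditions.

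**(C1)** $R_m$ converges in distribution to a continuous law $G$, which gives mass at least $3/4$ to $\{y:C_0^{-1}\le|y|\le C_0\}$. There is a point $\xi$ with $|\xi|\le C_0$ and $G(\xi)=1-\alpha$ such that $G(y)-G(x)\ge(y-x)/C_0$ whenever $\xi-C_0^{-1}\le x\le y\le\xi+C_0^{-1}$.

**(C2)** For every test function $f$, the sequence $u(m)=\mathbb Ef(R_m)$ satisfies $\|u\|\le C_0|f|_r$.

Since (C2) involves only smooth $f$, it does not call for Cramér's condition. With $a_0=\min(\mathcal Z\cup\{a\})$, it implies
$$\Big|\mathbb Ef(R_m)-\int f\,dG\Big|\le C_0|f|_r\,m^{-a_0}. \tag{2}$$

Coverage alone is no criterion, because the set that equals $\mathbb R$ with probability $\alpha$, and is otherwise empty, is exact. We call possibly randomized confidence sets $\mathcal J_n$ *first-order correct* if there are integers $N\le n$ with $N/n\to1$ such that, for every $\epsilon>0$,
$$\big(-\infty,\hat\theta_N-n^{-\beta}(\xi+\epsilon)\big]\subset\mathcal J_n\subset\big(-\infty,\hat\theta_N-n^{-\beta}(\xi-\epsilon)\big]$$
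with probability tending to one. On the scale $n^{-\beta}$, such a set has the same limiting behaviour as the percentile interval computed with knowledge of $\beta$ and $G$.

## 3. Iterated m Out of n Confidence Sets

Put $h=1/\log n$ and $N=\lfloor(1-h)n\rfloor$. The first $N$ observations give $\hat\theta_N$, and the rest are reserved for calibration. A *batch of size $m$* consists of the values $T$ of $T_m$ on disjoint, previously unused blocks of $m$ reserved observations. We write "ave" for an average over a batch. Let $\Lambda(y)=e^y/(1+e^y)$, and let $[x]$ be the point of $[-1/2,1/2]$ nearest to $x$.

The scheme uses block sizes $m_j$ and signed weights $c_j$ that do not depend on the data. They are supplied by Lemma 1 below.

**Step 1 (pilot).** Take batches of sizes $\ell_0=\lceil n^{1/2}\rceil$, $\ell_1=\lceil n^{1/4}\rceil$ and $\ell_2=\lceil n^{1/8}\rceil$, each with $\lceil n^{1/4}\rceil$ blocks. Let $\tilde\theta$ be the median of the first batch. From the batch of size $\ell_i$, $i=1,2$, compute
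$$s_i=\inf\big\{s>0:\operatorname{ave}\exp\{-(T-\tilde\theta)^2/s^2\}\ge1/2\big\}.$$
Let $\hat\beta$ be the point of $[\beta_0,\beta_1]$ nearest to $\log(s_2/s_1)/\log(\ell_1/\ell_2)$, or $\beta_0$ if $s_1s_2=0$. This is a variant of the rate estimator of Bertail, Politis and Romano (1999). Define
$$f_0(y)=\Lambda\{(y-q)/h\},\qquad f_1(y)=\Lambda'\{(y-q)/h\}.$$
Here $q$, together with a slope $d$, is determined from the batch of size $\ell_1$ by
$$\operatorname{ave}f_0\{\ell_1^{\hat\beta}(T-\tilde\theta)\}=\alpha,\qquad d=\max\big(h^2,\ \operatorname{ave}f_1\{\ell_1^{\hat\beta}(T-\tilde\theta)\}\big).$$

**Step 2 (iterated calibration).** Let $k=\lceil\log n\rceil$ and $c_*=\sum_j|c_j|m_j^{1/2}$. In round $i=1,\ldots,k$ take, for each $j$, a new batch of size $m_j$ with $n_j=\lceil h^{-6}c_*|c_j|m_j^{-1/2}\rceil$ blocks. For a candidate value $t$ of $\theta$, put
$$\hat P_i(t)=\sum_jc_j\operatorname{ave}f_0\{m_j^{\hat\beta}(T-t)\},\qquad \hat Q_i(t)=\sum_jc_j\operatorname{ave}f_1\{m_j^{\hat\beta}(T-t)\}.$$
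Starting from $w_0=0$, set
$$w_i(t)=\Big[\,w_{i-1}(t)\big[1-\hat Q_i(t)/d\big]+\{\alpha-\hat P_i(t)\}/d\,\Big]. \tag{3}$$

**Step 3 (inversion).** Draw $V$ uniformly from $(0,1)$, independently of the data, and define
$$\psi(t)=f_0\{N^{\hat\beta}(\hat\theta_N-t)\}+w_k(t)f_1\{N^{\hat\beta}(\hat\theta_N-t)\},\qquad \mathcal J_n^\dagger=\{t:V\le\psi(t)\}.$$

With $w_k=0$ this would be a slightly smoothed m out of n percentile interval. Conventional calibration adjusts the nominal level, on which coverage depends nonlinearly. Here coverage is linear in the adjustment $w$, so sampling noise in $w$ averages out. Essentially the only error left is the deterministic error of extrapolating from the sizes $m_j$ to $N$.

## 4. Theory

For $0<\nu\le1/2$, define
$$\kappa_\nu=(\lambda+\nu)\sin\Big(\frac\pi2\cdot\frac{a+\nu}{\lambda+\nu}\Big)-\nu .$$
Then $a\le\kappa_\nu\le\lambda$, with strict inequalities if $a<\lambda$, and $\kappa_{1/2}$ is the exponent $\kappa$ of (1). Our first result provides one set of weights that extrapolates all admissible powers at once.

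**Lemma 1.** *Fix $\nu\in(0,1/2]$, $\kappa'<\kappa_\nu$ and an integer $p\ge0$. There is $\eta>0$ such that, for all large $N$, there exist positive integers $m_j$ and nonzero reals $c_j$ with*
$$\sum_j|c_j|(m_j/N)^\nu\le N^{-\eta},\qquad\sum_jm_j\le N^{1-\eta}, \tag{4}$$
*and, for every sequence $u$ with $\|u\|<\infty$ and $l=0,\ldots,p$,*
$$\Big|(\log N)^lu(N)-\sum_jc_j(\log m_j)^lu(m_j)\Big|\le N^{-\kappa'}\|u\|. \tag{5}$$

Given $\nu$ and $\varepsilon\in(0,a)$, use these weights in Section 3 with
$$\kappa'=\kappa_\nu-\varepsilon/2,\qquad p=\lceil(\lambda+1)/\eta_0\rceil,\qquad\eta_0=\min(1/10,\ a_0/8,\ \beta_0/4).$$
By (4), $c_*\le N^{1/2-\eta}$. Steps 1 and 2 therefore use at most $O(n^{3/4})+k(h^{-6}c_*^2+\sum_jm_j)=o(hn)$ observations, and the scheme is well defined for large $n$. It does not depend on $C_0$ or $r$.

**Proposition 1.** *The set $\mathcal J_n^\dagger$ is first-order correct for every problem in $\mathcal P$, and*
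$$\sup_{\mathcal P}\big|\mathbb P(\theta\in\mathcal J_n^\dagger)-\alpha\big|=O(n^{-\kappa_\nu+\varepsilon}).$$
*If $\nu\le\beta_0$, then for all large $n$ it is an interval $(-\infty,U_n]$, whatever the data.*

For the lower bound we use the problem of estimating an endpoint. Fix $\beta>0$ and let $X=Y^\beta$, where $Y>0$ has hazard rate $1+v(y)$ on $(0,1]$ and hazard rate $1$ thereafter. Let $\theta=0$ be the lower endpoint and $T_m$ the sample minimum.

For measurable $v$, let $|v|_*$ be the infimum of $\sum_i|\gamma_i|+\sup_y y^{-\lambda}|\rho(y)|$ over finite representations $v(y)=\sum_i\gamma_iy^{z_i}+\rho(y)$ with $z_i\in[a,\lambda]$.

**Proposition 2.** *In this model, let $\mathcal J_n$ be any confidence sets that are first-order correct when $v=0$. Put $\Delta_n(v)=|\mathbb P_v(\theta\in\mathcal J_n)-\alpha|$. Then, for every $\varepsilon>0$ and all large $n$,*

(i) $\ \sup\{\Delta_n(v):|v|_*\le1/2\}>n^{-\kappa-\varepsilon}$;

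(ii) $\ \sup\{\Delta_n(v):v(y)=\gamma y^z,\ |\gamma|\le1/2,\ z\ge a\}>n^{-\pi(a+1/2)-\varepsilon}$.

The sets in Proposition 2 may use the whole sample, together with knowledge of $\beta$ and $G$. For $\beta\in[\beta_0,\beta_1]$, the family in (i) lies in $\mathcal P$ once $C_0$ and $r$ are large enough; see Section 5.1. Taking $\nu=1/2$ in Proposition 1 therefore gives our main result.

**Theorem 1.** *Let $C_0$ and $r$ be sufficiently large, depending only on $\alpha,a,\lambda,\beta_0,\beta_1$. Consider the exponents $c$ for which some method, first-order correct throughout $\mathcal P$, satisfies*
$$\sup_{\mathcal P}|\mathbb P(\theta\in\mathcal J_n)-\alpha|=O(n^{-c}).$$
*Their supremum is $\kappa(a,\lambda)$. If $\beta_0\ge1/2$, the same is true when $\mathcal J_n$ is required to be an interval $(-\infty,U_n]$.*

Table 1 gives some values. Part (ii) of Proposition 2, which we do not claim to be sharp, shows that a ceiling exists already in a family with one unknown coefficient and one unknown exponent.

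Table 1. The exponent $\kappa(a,\lambda)$.

| | $\lambda=a$ | $\lambda=1$ | $\lambda=2$ | $\lambda\to\infty$ |
|---|---|---|---|---|
| $a\to0$ | 0 | 0.250 | 0.273 | 0.285 |
| $a=1/4$ | 0.250 | 0.561 | 0.635 | 0.678 |
| $a=1/2$ | 0.500 | 0.799 | 0.969 | 1.071 |
| $a=1$ | 1 | 1 | 1.523 | 1.856 |

The sine has the following informal explanation. A term $m^{-z}$ leaves the extrapolation error $N^{-z}-\sum_jc_jm_j^{-z}$, which is an analytic function of $z$. It must be small on the segment $[a,\lambda]$. It must also be small on the line $\operatorname{Re}z=\lambda$, since the remainder may oscillate. On the other hand, a weight $c$ at size $m$ costs about $c^2m$ observations, so the weighted sum has almost no effect on the line $\operatorname{Re}z=-1/2$. How quickly an analytic function can pass between these two behaviours is governed by harmonic measure in a slit strip, and the sine comes from the conformal map of that domain.

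## 5. Examples

The assertions of this section are verified in Appendix A.5.

### 5.1. Endpoint example

Let $T_m$ be the sample minimum, and suppose that for $0<x\le1$
$$-\log\{1-F(\theta+x^\beta)\}=x\Big\{\gamma_0+\sum_i\gamma_ix^{z_i}+\rho(x)\Big\},\qquad z_i\in[a,\lambda], \tag{6}$$
where the sum is finite and $\beta\in[\beta_0,\beta_1]$. Assume that $\gamma_0$, $1/\gamma_0$, $\sum_i|\gamma_i|$ and $\sup_x x^{-\lambda}|\rho(x)|$ are at most a fixed $C_1\ge1$.

All these problems lie in a single class $\mathcal P$, and they include the family of Proposition 2(i). Thus $\kappa$ is also the minimax exponent for the endpoint model (6) itself. No first-order correct method tailored to that model has a better exponent than the general scheme.

### 5.2. Heavy-tailed mean example

Let $T_m$ be the sample mean and $\theta=\mathbb EX$. Suppose that, as $x\to\infty$,
$$\mathbb P\{\pm(X-\theta)>x\}=\sum_i d_i^\pm x^{-\tau_i}+O(x^{-\tau}).$$
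Here $\tau_1<\tau_2<\cdots<\tau$ are finitely many nonintegers, $1<\tau_1<2$ and $d_1^++d_1^->0$.

Then (C1) and (C2) hold for some $C_0$ and $r$, with $\beta=1-1/\tau_1$, for any $a\le\min(\tau_2,2)/\tau_1-1$ and $a\le\lambda\le\tau/\tau_1-1$. Proposition 1 applies given only bounds on the tail exponents. Since $\beta<1/2$, we take $\nu=\beta_0$ if an interval is required.

### 5.3. Smooth function example

Let $\theta=g(\mu)$ and $T_m=g(\bar X_m)$, where $X$ has mean $\mu$, nonsingular covariance matrix and finite moments of all orders. Let $g$ be infinitely differentiable near $\mu$, with first nonvanishing derivative of order $r_0\le2\beta_1$.

Here $\beta=r_0/2$, and the exponents are known to be multiples of $1/2$. We may put them in $\mathcal Z$ and take $\beta_0=1/2$ and $a=\lambda$, with $\lambda$ arbitrary. One interval then has error $O(n^{-\lambda+\varepsilon})$ at each such $F$, in both of the regimes distinguished by Cheung, Lee and Young (2005). Their model thus lies at the easy end of (1).

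## 6. Conclusion

Over the classes studied here, suitably iterated m out of n resampling is optimal in its exponent of coverage error. Ignorance of the limit law, of the rate of convergence and of the coefficients of the expansion costs nothing in that exponent. Ignorance of the powers in the expansion reduces it from $\lambda$ to $\kappa(a,\lambda)$.

The results have several limitations. The scheme is randomized, depends on the order of the observations, and is designed to identify the optimal exponent; we make no claim for moderate sample sizes. It requires $a$ and $\lambda$ to be specified, and we have not studied adaptation to them.

When $\beta_0<1/2$, the set attaining $\kappa$ may have gaps within $o_p(n^{-\beta})$ of its end point. For intervals in that case we have shown only that the best exponent lies between $\kappa_{\beta_0}$ and $\kappa$. Finally, uniformity refers to fixed constants in (C1) and (C2). It does not extend to transitions between regimes, such as gradients of order $n^{-1/2}$ in Section 5.3.

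## Appendix

Throughout, $C$ denotes a constant which may change from line to line and does not depend on $n$ or $N$.

### A.1. Preliminary results

Put $b=a+\nu$, $B=\lambda+\nu$ and $K^*=B\sin\{\pi b/(2B)\}=\kappa_\nu+\nu$. In the complex plane, let
$$\mathbb S=\{0\le\operatorname{Re}x\le B\},\qquad\mathbb L=[b,B]\cup\{\operatorname{Re}x=B\}.$$
Using the principal branch, define
$$\Theta(x)=\frac2\pi\arcsin\frac{\sin\{\pi x/(2B)\}}{\sin\{\pi b/(2B)\}},\qquad\omega=\operatorname{Re}\Theta .$$
The function $\Theta$ maps the strip $|\operatorname{Re}x|<B$, slit along $\pm[b,B)$, conformally onto the strip $|\operatorname{Re}\Theta|<1$. Hence $\omega$ is harmonic in the interior of $\mathbb S\setminus\mathbb L$. It extends continuously to $\mathbb S$, with $0\le\omega\le1$, and equals $0$ on the imaginary axis and $1$ on $\mathbb L$. The boundary values of $\Theta$ on the two sides of $[b,B]$ sum to $2$.

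Differentiation gives
$$\Theta'(x)=B^{-1}\Big(1-\frac{\cos^2\{\pi b/(2B)\}}{\cos^2\{\pi x/(2B)\}}\Big)^{-1/2},\qquad\Theta'(0)=1/K^*.$$
Since $|\cos\zeta|\ge|\cos\operatorname{Re}\zeta|$, we have $|\Theta'(x)|\le\Theta'(\operatorname{Re}x)$ for $0\le\operatorname{Re}x<b$. Integrating horizontally from the imaginary axis gives
$$\omega(x)\le\omega(\operatorname{Re}x)\quad(0\le\operatorname{Re}x<b),\qquad\omega(x)=\{1/K^*+o(1)\}\operatorname{Re}x\quad(x\to0). \tag{7}$$

### A.2. Proof of Lemma 1

Fix $\epsilon\in(0,1/4)$ so small that $\mathcal Z_0=\{0\}\cup\mathcal Z$ lies in $[0,\lambda-\epsilon]$. Write
$$S=\log N,\qquad S_1=(1-\epsilon)S,\qquad K=(1-2\epsilon)K^*,\qquad E=(\nu+\mathcal Z_0)\cup[b,B-\epsilon],$$
where the interval may be empty. Constants may depend on $\epsilon$. We construct a kernel in the variable $s=\log m$, move it to the range $s\le S_1$, and then discretize it.

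*An analytic function that is small on $\mathbb L$.* Define
$$W(x)=\big\{N^{-K\Theta(x)}+N^{-K(2-\Theta(x))}\big\}\prod_{z\in\mathcal Z_0}\Big(\frac{x-z-\nu}{x+z+\nu}\Big)^{p+1}.$$
The first factor has equal boundary values on the two sides of the slit. Hence $W$ is continuous on $\mathbb S$ and, by Morera's theorem, analytic in its interior. Moreover $|W|\le2N^{-K\omega}$.

By (7), there is $\delta\in(0,\nu/3)$ such that $K\omega(x)\le(1-3\epsilon/2)\operatorname{Re}x$ for $0\le\operatorname{Re}x\le3\delta$. In that strip $\omega\le\omega(3\delta)<1$, so $|W|\ge N^{-K\omega}/C$ there for large $N$. With $\gamma=\epsilon\delta/4$, it follows that
$$|e^{-tx}/W(x)|\le CN^{-2\gamma}\qquad(t\ge S_1,\ \ \delta\le\operatorname{Re}x\le3\delta). \tag{8}$$

*Gluing.* For $t\ge S_1$ and $\sigma\in\{\delta,3\delta\}$, put
$$I_\sigma(x)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}\frac{e^{-t\zeta}}{W(\zeta)}\,\frac{e^{(\zeta-x)^2}}{\zeta-x}\,d\zeta .$$
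Cauchy's formula gives $I_{3\delta}(x)-I_\delta(x)=e^{-tx}/W(x)$ between the two lines. Consequently
$$\Phi_t(x)=\begin{cases}W(x)I_{3\delta}(x),&\operatorname{Re}x\le2\delta,\\ e^{-tx}+W(x)I_\delta(x),&\operatorname{Re}x\ge2\delta,\end{cases}$$
is continuous on $\mathbb S$ and analytic in its interior.

By (8), each integral is $O(N^{-2\gamma})$ where it is used. Also $e^{-tB}\le N^{-K-\epsilon B}$. Thus the following hold uniformly in $t\ge S_1$.

(a) $\Phi_t=O(1)$ on $\mathbb S$. It is $O(N^{-2\gamma})$ on $\operatorname{Re}x=0$ and $O(N^{-K-2\gamma})$ on $\operatorname{Re}x=B$.

(b) $\Phi_t(x)-e^{-tx}$ vanishes to order $p+1$ at each point of $\nu+\mathcal Z_0$. By continuity of $\omega$, it is $O(N^{-K+\epsilon})$ on a fixed complex neighbourhood of $[b,B-\epsilon]$.

*Inversion.* Let $\chi(x)=\exp\{-(xN^{-\gamma})^{4M}\}$, where $M$ is a fixed integer with $4M\gamma\ge K$. Then $\chi=1+O(N^{-K})$ on bounded sets. It decays rapidly along vertical lines in $\mathbb S$, and the integral of $|\chi|$ along each is $O(N^\gamma)$. Define
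$$\mu_t(s)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}\Phi_t(x)\chi(x)e^{xs}\,dx .$$
This does not depend on $\sigma\in[0,B]$. It is real by conjugate symmetry, and is continuous in $(t,s)$. Taking $\sigma=0$ and $\sigma=B$ and using (a),
$$|\mu_t(s)|\le CN^{-\gamma}\min(1,N^{-K}e^{Bs}). \tag{9}$$

Fourier inversion gives $\int\mu_t(s)e^{-xs}ds=\Phi_t(x)\chi(x)$ for $0<\operatorname{Re}x<B$. Differentiate $l\le p$ times, and use (b) with Cauchy's estimates. For $\phi(s)=s^le^{-xs}$ and $x\in E$, we obtain $\int\mu_t\phi=\phi(t)+O(N^{-K+\epsilon})$.

Let $A=1+K/\nu$. Since $\nu\le x\le B-\epsilon$, (9) shows that the ranges $s<\epsilon S$ and $s>AS$ contribute $O(S^pN^{-K+B\epsilon})$ to this integral. Hence, uniformly in $t\ge S_1$ and in these $\phi$,
$$\int_{\epsilon S}^{AS}\mu_t\phi=\phi(t)+O(N^{-K+(B+1)\epsilon}). \tag{10}$$

*Removal of the large sizes.* On $[\epsilon S,AS]$, consider the equation
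$$\mu(s)=\mu_S(s)+\int_{S_1}^{AS}\mu(t)\mu_t(s)\,dt .$$
By (9), the integral operator has norm $O(SN^{-\gamma})$ in the supremum norm. For large $N$ the Neumann series therefore gives a solution $\mu$, and the equation shows that $\mu$ also obeys (9). Integrate the equation against $\phi$ and apply (10). The integrals over $[S_1,AS]$ cancel, leaving
$$\int_{\epsilon S}^{S_1}\mu\phi=\phi(S)+O(N^{-K+(B+1)\epsilon}). \tag{11}$$

*Discretization.* Divide $[\epsilon S,S_1]$ into $\lceil N^{\epsilon/2}\rceil$ equal parts, of length $\varpi$ say. Let the $m_j$ be the exponentials of the division points, rounded up. Rounding moves each $\log m_j$ by at most $N^{-\epsilon}=o(\varpi)$.

For fixed $J$, Lagrange interpolation at the $J$ nodes nearest to $s$ gives, for smooth $\varphi$,
$$\varphi(s)=\sum_jL_j(s)\varphi(\log m_j)+O\Big(\varpi^J\sup_{[0,S]}|\varphi^{(J)}|\Big).$$
Here $\sum_j|L_j(s)|\le C$, and $L_j(s)=0$ unless $|s-\log m_j|\le1$. Set
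$$c_j=\int_{\epsilon S}^{S_1}\mu(s)e^{\nu(S-s)}L_j(s)\,ds,$$
and discard zero weights. Then $\sum_jm_j\le CN^{1-\epsilon/2}$, and (9) gives
$$\sum_j|c_j|(m_j/N)^\nu\le CSN^{-\gamma},\qquad\sum_j|c_j|m_j^{-\lambda}\le CSN^{\nu-K}. \tag{12}$$
This proves (4).

Take $J$ so large that $N^\nu S^{p+1}\varpi^J=O(N^{-\lambda})$. Multiply (11) by $N^\nu$ and interpolate $\varphi(s)=s^le^{-zs}$. This shows that, for $u(m)=m^{-z}$ with $z+\nu\in E$, the left side of (5) is $O(N^{\nu-K+(B+1)\epsilon})$.

The remaining powers have $z>\lambda-\epsilon$, and so are at most $N^\epsilon m^{-\lambda}$ for $m\le N$. For these, and for remainders with $|\rho(m)|\le m^{-\lambda}$, the same bound follows from (12) and $K\le B$. Since $K-\nu=\kappa_\nu-2\epsilon K^*$, choosing $\epsilon$ small and using linearity proves (5). $\square$

### A.3. Proof of Proposition 1

All bounds in this section are uniform over $\mathcal P$.

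*The pilot.* Let $\Omega$ be the event that the empirical distribution function of each pilot batch is uniformly within $n^{-1/10}$ of its expectation. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) gives $\mathbb P(\Omega^c)\le6\exp(-2n^{1/20})$. On $\Omega$, integration by parts and (2) give, for all test functions simultaneously,
$$\Big|\operatorname{ave}f\{\ell_i^\beta(T-\theta)\}-\int f\,dG\Big|\le C|f|_r\,n^{-\eta_0},\qquad i=0,1,2. \tag{13}$$
We work on $\Omega$ from now on, with $n$ large.

Apply (13) to a smooth $f$ lying between the indicators of $[-C_0,C_0]$ and $[-2C_0,2C_0]$. This gives $|\tilde\theta-\theta|\le2C_0\ell_0^{-\beta}$. Hence (13) remains true for $i=1,2$ with $\tilde\theta$ in place of $\theta$.

By (C1), the increasing function $s\mapsto\int e^{-y^2/s^2}dG(y)$ equals $1/2$ at a point $s_*$ lying in a fixed compact subset of $(0,\infty)$. Its derivative is bounded away from zero on compact subsets of $(0,\infty)$. Therefore $\ell_i^\beta s_i=s_*+O(n^{-\eta_0})$, and
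$$|\hat\beta-\beta|\log n\le Cn^{-\eta_0}. \tag{14}$$
Since $|f(e^sy)-f(y)|\le|s|\,|f|_r$, we may also replace $\beta$ by $\hat\beta$ in (13).

For fixed small $\epsilon>0$, (C1) gives
$$\int\Lambda\{(y-\xi-\epsilon)/h\}\,dG(y)\le\alpha-\epsilon/(2C_0)+\Lambda\{-\epsilon/(2h)\},$$
with a corresponding lower bound at $\xi-\epsilon$. These test functions have $|f|_r=O(h^{-r})$, so (13) yields $q=\xi+o(1)$. Further,
$$\int f_1\,dG\ge\Lambda'(1)\{G(q+h)-G(q)\}\ge h/C.$$
Thus $d\ge h/C$, and $d$ equals the average in its definition.

*Extrapolation.* Condition on the pilot, so that $\hat\beta$, $q$ and $d$ are constants. Let $P_m$ and $Q_m$ be the expectations of $f_0(m^{\hat\beta-\beta}R_m)$ and $f_1(m^{\hat\beta-\beta}R_m)$ for a fresh sample of size $m$. Put $\bar P=\sum_jc_jP_{m_j}$ and $\bar Q=\sum_jc_jQ_{m_j}$.

Write $\mathcal Df(y)=yf'(y)$. For $f=f_0,f_1$ and $l\le p+1$ we have $|\mathcal D^lf|_r\le Ch^{-C}$. Taylor's theorem for $s\mapsto f(e^sy)$, together with (14), gives for $m\le n$
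$$\mathbb Ef(m^{\hat\beta-\beta}R_m)=\sum_{l=0}^p\frac{(\hat\beta-\beta)^l}{l!}(\log m)^l\,\mathbb E\mathcal D^lf(R_m)+O(h^{-C}n^{-\lambda-1}).$$
By (4), $\sum_j|c_j|\le N^{1/2}$. Applying (C2) and (5) term by term, we obtain
$$|P_N-\bar P|+|Q_N-\bar Q|=O(h^{-C}n^{-\kappa'}). \tag{15}$$
By (2), (13) and (14), both $P_N-\alpha$ and $Q_N-d$ are $O(h^{-C}n^{-\eta_0})$. Hence $|\bar P-\alpha|\le h^2$ and $|\bar Q-d|\le h^2$.

*Iteration.* Evaluate (3) at $t=\theta$. The variables $\hat P_i$ and $\hat Q_i$ have means $\bar P$ and $\bar Q$, and are independent of $w_{i-1}$. Since $\sum_jc_j^2/n_j\le h^6$, Hoeffding's inequality shows that both are within $h^2$ of their means, except with probability at most $4\exp(-2h^{-2})$.

When they are, neither truncation in (3) is active, because $d\ge h/C$. In any case, the truncations change $w_i$ by $O(n)$. Therefore
$$\mathbb Ew_i=(1-\bar Q/d)\,\mathbb Ew_{i-1}+(\alpha-\bar P)/d+O\{n\exp(-2h^{-2})\}.$$
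It follows that $e_i=\bar P+\bar Q\,\mathbb Ew_i-\alpha$ satisfies
$$e_i=(1-\bar Q/d)\,e_{i-1}+O\{n\exp(-2h^{-2})\}.$$
As $|1-\bar Q/d|\le Ch$ and $k\ge\log n$, the quantity $|e_k|$ is smaller than every power of $1/n$.

Because $|w_k|\le1/2$ and $\Lambda'=\Lambda(1-\Lambda)$, we have $0<\psi<1$. Also $w_k(\theta)$ is independent of $\hat\theta_N$. The conditional coverage is therefore
$$\mathbb E\psi(\theta)=P_N+Q_N\,\mathbb Ew_k=\alpha+e_k+(P_N-\bar P)+(Q_N-\bar Q)\,\mathbb Ew_k .$$
The coverage bound now follows from (15) and the bound on $\mathbb P(\Omega^c)$.

*Shape of the set.* Put $y(t)=\{N^{\hat\beta}(\hat\theta_N-t)-q\}/h$. Then
$$\frac{\psi}{1-\psi}=e^{y}\,\frac{1+w_k\{1-\Lambda(y)\}}{1-w_k\Lambda(y)}\in[e^y/3,\ 3e^y].$$
So $\mathcal J_n^\dagger$ lies between the two half-lines with end points
$$\hat\theta_N-N^{-\hat\beta}\{q+h\Lambda^{-1}(V)\pm h\log3\}.$$
First-order correctness follows from (14) and $q=\xi+o(1)$.

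Finally, let $\nu\le\beta_0$. For all data, (4) shows that $\hat P_i$ and $\hat Q_i$ have Lipschitz constants at most $L=N^{\hat\beta-\eta}/(4h)$. By (3),
$$\operatorname{Lip}(w_i)\le\operatorname{Lip}(w_{i-1})/2+3L/(2d).$$
Since $d\ge h^2$, this gives $\operatorname{Lip}(w_k)\le3L/d<N^{\hat\beta}/(2h)$ for large $n$. Hence, for almost every $t$,
$$\psi'(t)=\Lambda'(y)\Big(w_k'(t)-h^{-1}N^{\hat\beta}\big\{1+w_k(t)(1-2\Lambda(y))\big\}\Big)<0 .$$
The Lipschitz function $\psi$ thus decreases strictly from $1$ to $0$, and $\mathcal J_n^\dagger$ is a closed half-line. $\square$

### A.4. Proof of Proposition 2

Use the notation of A.1 with $\nu=1/2$. Let $\|\cdot\|_2$ be the norm of $L^2(0,1)$. Extend $v$ by zero beyond $1$ and put $H(y)=\int_0^yv$, so that $|H|\le\|v\|_2$.

*Linearizing the coverage.* Under $\mathbb P_0$ the $Y_i$ are standard exponential. The variable $v(Y)-H(Y)$ then has mean zero and standard deviation at most $2\|v\|_2$. With $I=\mathbf 1\{0\in\mathcal J_n\}$, define a linear functional on $L^2(0,1)$ by
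$$L_n(v)=n^{-1/2}\,\mathbb E_0\Big(I\sum_{i=1}^n\{v(Y_i)-H(Y_i)\}\Big).$$

Suppose that $\sup|v|\le1/2$ and $n\|v\|_2^2\le1$. The likelihood ratio of one observation is $1+\varrho$, where $\varrho=(1+v)e^{-H}-1$ has mean zero. We have
$$|\varrho-(v-H)|\le C\|v\|_2(|v|+\|v\|_2).$$
Hence $\mathbb E_0|\varrho-(v-H)|$ and $\mathbb E_0\varrho^2$ are both at most $C\|v\|_2^2$. By orthogonality,
$$\mathbb E_0\Big(\prod_i\{1+\varrho(Y_i)\}-1-\sum_i\varrho(Y_i)\Big)^2=(1+\mathbb E_0\varrho^2)^n-1-n\mathbb E_0\varrho^2\le Cn^2\|v\|_2^4 .$$
Consequently
$$|\mathbb E_vI-\mathbb E_0I-n^{1/2}L_n(v)|\le Cn\|v\|_2^2. \tag{16}$$

Let $\xi_0=-\log\alpha$ and $I^0=\mathbf 1\{n\min_iY_i>\xi_0\}$. Since $\hat\theta_N=\hat\theta_n$ with probability $N/n$, first-order correctness gives $\mathbb E_0(I-I^0)^2\to0$.

Now $\int_c^\infty(v-H)e^{-y}dy=-H(c)e^{-c}$. Replacing $I$ by $I^0$ therefore turns $L_n(v)$ into $\int g_n^0v$, where
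$$g_n^0=-\alpha n^{1/2}\,\mathbf 1_{(0,\xi_0/n)} .$$
By the Cauchy–Schwarz inequality, $L_n(v)=\int g_nv$ for some $g_n$ with $\|g_n-g_n^0\|_2\to0$. In particular, $\|g_n\|_2$ is bounded.

*Proof of (i).* Suppose that, along a subsequence, the supremum is at most $\Delta=n^{-\kappa-\varepsilon}$. Put $K=K^*+\varepsilon$, so that $\Delta n^{-1/2}=n^{-K}$. For $v\ne0$ with $|v|_*<\infty$, apply (16) to $v/\{2|v|_*+(n/\Delta)^{1/2}\|v\|_2\}$. This gives
$$|L_n(v)|\le Cn^{-K}|v|_*+C\Delta^{1/2}\|v\|_2 .$$

A linear functional dominated by the sum of two seminorms is a sum of two functionals, one dominated by each. This is the Hahn–Banach theorem applied on the diagonal of the product space. Represent the second functional by an element of $L^2(0,1)$ and subtract it from $g_n$. We obtain $\tilde g_n$ with
$$\|\tilde g_n-g_n^0\|_2\to0,\qquad\Big|\int\tilde g_nv\Big|\le Cn^{-K}|v|_* . \tag{17}$$

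Define the entire function
$$D_n(x)=\int_{n^{-2K}}^1\tilde g_n(y)\,y^{x-1/2}\,dy .$$
By the Cauchy–Schwarz inequality, $|D_n(x)|\le C(\log n)^{1/2}$ for $\operatorname{Re}x\ge0$.

For $x\in\mathbb L$, the real and imaginary parts of $y^{x-1/2}$ have $|\cdot|_*\le1$. Also $\operatorname{Re}x>1/2$ there, so the omitted range $(0,n^{-2K})$ contributes $O(n^{-K})$. Thus (17) gives $|D_n|\le Cn^{-K}$ on $\mathbb L$.

The function $\log|D_n|+K\omega\log n$ is subharmonic and bounded above in the slit strip. The maximum principle for such functions yields
$$|D_n(x)|\le C(\log n)^{1/2}n^{-K\omega(x)},\qquad x\in\mathbb S. \tag{18}$$

Since $K>K^*$, (7) provides $c>0$ such that, for all small $\delta>0$, we have $K\omega(x)\ge(1+c)\operatorname{Re}x$ on the half-disc $|x|\le\delta$, $\operatorname{Re}x\ge0$. Deform the diameter of this half-disc into its semicircle and use (18):
$$\Big|\int_{-i\delta}^{i\delta}n^xD_n(x)\,dx\Big|\le C(\log n)^{1/2}\int_{-\pi/2}^{\pi/2}n^{-c\delta\cos\vartheta}\,d\vartheta=O\{(\log n)^{-1/2}\}. \tag{19}$$

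On the other hand, $2K>1$, so $\tilde g_n\mathbf 1_{(n^{-2K},1)}-g_n^0\to0$ in $L^2(0,1)$. By Plancherel's theorem in the variable $\log y$, the function $n^xD_n(x)$ converges in $L^2$ on the imaginary axis to
$$n^x\int_0^1g_n^0(y)\,y^{x-1/2}\,dy=-\frac{\alpha\,\xi_0^{x+1/2}}{x+1/2}.$$
This limit does not depend on $n$, and it is continuous and nonzero at $x=0$. Its integral over $[-i\delta,i\delta]$ is therefore nonzero for small $\delta$, contradicting (19).

*Proof of (ii).* Suppose that, along a subsequence, the supremum is at most $n^{-2K}$, where now $K=\pi b/2+\varepsilon/2$. Apply (16) to $v(y)=n^{-K-1/2}y^z$. This gives $|L_n(y^z)|\le Cn^{-K}$ for all $z\ge a$.

Define $D_n$ as before, with $g_n$ in place of $\tilde g_n$. Then $|D_n|\le Cn^{-K}$ on $[b,\infty)$. The maximum principle in the right half-plane slit along $[b,\infty)$ gives (18) with $\omega(x)=(2/\pi)\operatorname{Re}\arcsin(x/b)$. As $x\to0$, this $\omega$ equals $\{2/(\pi b)+o(1)\}\operatorname{Re}x$. Since $K>\pi b/2$, (19) and the contradiction follow as before. $\square$

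### A.5. Verification of the examples

*Endpoint.* For $m\ge y$, (6) gives
$$\mathbb P(R_m>y^\beta)=\exp\{-\gamma_0y-u_y(m)-y\rho(y/m)\},\qquad u_y(m)=\sum_i\gamma_iy^{1+z_i}m^{-z_i}.$$
Thus $G(t)=1-\exp(-\gamma_0t^{1/\beta})$ for $t>0$, and (C1) holds uniformly.

If $m\ge C(1+y)^{(1+\lambda)/a}$, both $|u_y(m)|$ and $|y\rho(y/m)|$ are at most one. Taylor's theorem then gives
$$\mathbb P(R_m>y^\beta)=e^{-\gamma_0y}\sum_{0\le j<\lambda/a}\frac{\{-u_y(m)\}^j}{j!}+O\{(1+y)^Cm^{-\lambda}\}. \tag{20}$$
For smaller $m$, (20) holds trivially after enlarging $C$.

Multiply out the powers of $u_y$, and move terms with exponent above $\lambda$ into the remainder. The result is a finite expansion whose exponents do not depend on $y$, and whose coefficients have total size $O\{(1+y)^C\}$. Substitution into
$$\mathbb Ef(R_m)=f(0)+\int_0^\infty f'(t)\,\mathbb P(R_m>t)\,dt$$
proves (C2) uniformly, for large $r$ and $C_0$. In the family of Proposition 2(i), the left side of (6) is $x+H(x)$, which has the required form with $C_1=1$.

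*Heavy-tailed mean.* Let $\varphi$ be the characteristic function of $X-\theta$. Then
$$\varphi(t)=1+it\int_0^\infty\big\{e^{itx}\mathbb P(X-\theta>x)-e^{-itx}\mathbb P(\theta-X>x)\big\}\,dx .$$
For $t>0$, a term $x^{-\tau_i}\mathbf 1\{x>1\}$ contributes a multiple of $t^{\tau_i}$ plus a power series. The remainder contributes a polynomial plus $O(t^\tau)$. The linear terms cancel because $X-\theta$ has mean zero.

Hence, as $t\downarrow0$, $\log\varphi(t)$ is a finite combination of powers of $t$, with error $O(t^\tau)$. The smallest power is $\tau_1$, and the others are at least $\min(\tau_2,2)$. Negative $t$ is handled by conjugation. The limit $G$ is stable of index $\tau_1\in(1,2)$, so it has a positive continuous density and (C1) holds.

The characteristic function of $R_m$ is $\varphi_m(y)=\varphi(ym^{-1/\tau_1})^m$. Exponentiating as in (20) expands $\varphi_m(y)-\varphi_\infty(y)$ in a fixed finite set of powers $m^{-z}$, $z\in[a,\lambda]$. The coefficients, and $m^\lambda$ times the remainder, are $O\{|y|(1+|y|)^C\}$. Condition (C2) follows from
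$$\mathbb Ef(R_m)-\int f\,dG=\frac1{2\pi}\int\Big(\int f'(x)e^{-ixy}dx\Big)\frac{\varphi_m(y)-\varphi_\infty(y)}{iy}\,dy .$$

*Smooth function.* Put $Z_m=m^{1/2}(\bar X_m-\mu)$. The limit $G$ is the law of a nonzero homogeneous polynomial in a nonsingular normal vector, and so is continuous.

Choose two small balls of equal radius on which the polynomial is respectively below $\xi-c$ and above $\xi+c$, for some $c>0$. Let $(x,y]\subset(\xi-c,\xi+c)$. The polynomial is Lipschitz on the convex hull of the balls. On every segment joining corresponding points, it therefore lies in $(x,y]$ on a set of length at least $(y-x)/C$. Fubini's theorem gives the growth condition in (C1).

For a test function $f$ and any $J$, Taylor expansion in $m^{-1/2}$ gives
$$f(R_m)=\sum_{j<J}m^{-j/2}\phi_j(Z_m)+O\{m^{-J/2}(1+|Z_m|)^C\},$$
where the $\phi_j$ are smooth and all their derivatives have polynomial growth. The bound is trivial when $|Z_m|$ exceeds a fixed multiple of $m^{1/2}$.

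For such $\phi_j$, when $X$ has all moments and nonsingular covariance matrix, $\mathbb E\phi_j(Z_m)$ has an asymptotic expansion to every order in powers of $m^{-1/2}$ (Götze and Hipp (1978)). Hence $\mathbb Ef(R_m)$ has the required expansion for each $f$.

The test functions form a Fréchet space under the norms $|\cdot|_r$. The coefficients of the expansion are successive pointwise limits of continuous linear functionals, and the remainders multiplied by $m^\lambda$ are pointwise bounded. By the Banach–Steinhaus theorem, all are bounded by a fixed multiple of a single $|f|_r$. This is (C2). $\square$
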